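# Network design with congestion and economies of scale: the case of a fixed number of origin–destination pairs

Claude

*Autonomous unpublished manuscript*

When investment costs are concave, the continuous network design problem can be restricted to flows that send each origin–destination pair along a single path. We turn this property into algorithms for a fixed number $k$ of pairs. The system-optimal problem is solved exactly in $n^{O(k\log k)}$ operations on any directed network of size $n$. So is every uncapacitated multicommodity flow problem whose costs are nondecreasing concave functions of the total link flows. The bilevel problem is solved exactly for two pairs, and is NP-hard to approximate within some constant for three. For every fixed $k$ it has a fully polynomial approximation scheme on acyclic networks and on networks of bounded treewidth. On arbitrary networks the same accuracy is reached if the designer may duplicate links and junctions. Without that freedom we attain, up to a factor $1+\varepsilon$, the best worst-case guarantee that can hold against the system-optimal bound.

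*Key words:* Network Design, Bilevel Programming, Concave Cost Flows, Economies of Scale, Dynamic Programming.

## 1. Introduction

A planner who installs capacity on a congested network pays for construction and for travel time, while the users choose their own routes. Marcotte [18] studied this bilevel program and analyzed heuristics based on its system-optimal relaxation, in which the planner also chooses the routes (see Dantzig et al. [7]). Two of his results concern economies of scale. With concave investment costs, some optimal flow is extremal. With strongly concave power costs, the relaxation is almost exact. He pointed out that neither result gave an algorithm: the first offers no way of searching the extremal flows, and the second leads to a concave minimization problem for which no efficient method was available.

Some restriction is unavoidable, since the concave problem contains the Steiner tree problem. Even with linear investment costs the bilevel problem is APX-hard, as Gairing, Harks and Klimm [13] showed by reductions that use an unbounded number of origin–destination pairs. For linear costs they also gave a $9/5$-approximation and solved the case of a common destination. In this paper the number $k$ of pairs is fixed, and the demands and the concave costs are arbitrary.

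Two classical results cover parts of the relaxation. Erickson, Monma and Veinott [9] solve the single-commodity concave problem with a fixed number of demand nodes. Feldman and Ruhl [10] solve the problem with $k$ pairs when links have a fixed charge and no routing cost. Feldmann and Marx [11] explain the latter result by showing that an inclusion-minimal network connecting $k$ pairs has cutwidth $O(k)$. Once travel has a cost, an optimal network need not be minimal, and that argument no longer applies. Nor can one guess the points where routes meet, because two directed routes may meet arbitrarily often in opposite orders.

We prove the following for fixed $k$ and link-separable costs.

- The uncapacitated multicommodity flow problem with nondecreasing concave costs of the total link flows is solvable exactly in $n^{O(k\log k)}$ operations on every directed network (Proposition 5). This includes system-optimal design, directed buy-at-bulk design with concave costs, and the uncapacitated fixed-charge problem of Magnanti and Wong [17] with routing costs common to all commodities. The order of the exponent is optimal under a conjecture of Marx (Proposition 6).
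- The bilevel problem is polynomial for two pairs (Proposition 8). For three pairs it has no polynomial approximation scheme unless P = NP (Proposition 9).
- The bilevel problem has a fully polynomial approximation scheme on acyclic networks and on networks of bounded treewidth. On every network, a cost within $1+\varepsilon$ of the bilevel optimum can be reached in polynomial time if links and junctions may be duplicated (Proposition 11).
- Without duplication, a polynomial algorithm matches on all networks, up to a factor $1+\varepsilon$, the worst-case ratio between the bilevel and system optima for $k$ pairs (Corollary 12).

The starting point is that a concave optimum is itself an equilibrium: its routes are shortest paths for the marginal costs. A union of few shortest paths has small cuts, and this phenomenon is not claimed as new. For undirected graphs edge-covered by $k$ shortest paths, Baste et al. [2] prove pathwidth $O(k^4)$, and Chen et al. [6] prove that the largest treewidth lies between $\Omega(k\log k)$ and $O(k^2)$. For directed graphs, the closest work is the recent solution of the $k$ disjoint shortest paths problem by Cao, Qi and Wang [5], Amiri [1], and Lochet, Ramanujan and Saurabh [15]. There the lengths are part of the input. Here they depend on the unknown optimum, so the search must proceed without them. We give a full proof of the directed cut lemma that we need.

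Section 2 formulates the problem and Section 3 describes the structure of optimal flows. Section 4 solves the relaxation. Sections 5 and 6 treat the bilevel problem.

## 2. Mathematical formulation

We use the following notation.

$N$: set of nodes.
$A$: set of directed links; parallel links are allowed, loops are not.
$n=|N|+|A|$: size of the network.
$(s_i,t_i)$, $i=1,\dots,k$: distinct origin–destination pairs, with $t_i\ne s_i$ reachable from $s_i$.
$d_i>0$: demand of pair $i$.
$D$: set of the sums $d(I)=\sum_{i\in I}d_i$, for $I\subseteq\{1,\dots,k\}$.
$v_a$, $z_a$: total flow and capacity of link $a$.

Paths are simple. A *flow* distributes each demand $d_i$ over paths from $s_i$ to $t_i$, and $\Phi$ is the set of flows. A *routing* is a flow that uses one path, called a route, for each pair. Every flow is a convex combination of routings. The *support* of a flow is the subnetwork formed by the links with $v_a>0$.

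**Assumption 1.** The time needed to traverse link $a$ is $S_a(v_a/z_a)$, where $S_a$ is positive, continuous, strictly increasing and unbounded on $[0,\infty)$.

**Assumption 2.** The investment cost $g_a(z_a)$ is concave, nondecreasing and unbounded on $[0,\infty)$, with $g_a(0)=0$. It may jump at $0$.

As in [13], a link with zero capacity is closed and carries no flow. The total cost is
$$F(v,z)=\sum_{a:\,z_a>0}\big[v_aS_a(v_a/z_a)+g_a(z_a)\big].$$
We call $(v,z)$ a *design* if $v$ is a user equilibrium, that is, if every path carrying flow is a quickest open path for its pair. The bilevel optimum $F^*$ is the infimum of $F$ over all designs.

Dropping the equilibrium condition gives the system optimum $\bar F$, with $0<\bar F\le F^*$. Put $c_a(0)=0$ and
$$c_a(x)=\min_{\kappa>0}\ \big\{xS_a(\kappa)+g_a(x/\kappa)\big\}\qquad(x>0). \tag{1}$$
The assumptions ensure that the minimum is attained, and we have
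$$\bar F=\min_{v\in\Phi}\ \sum_{a\in A}c_a(v_a). \tag{2}$$

Call a function on $[0,\infty)$ *admissible* if it is concave, nondecreasing and zero at $0$. Each $c_a$ is admissible, being a minimum of admissible functions. We study (2) for arbitrary admissible costs. By concavity it has an optimal routing.

Admissible functions are subadditive. Hence superposing two loads costs at most the sum of their costs. By monotonicity, deleting cycles from a walk does not increase the cost.

Running times count operations on real numbers and evaluations of $S_a$, $S_a^{-1}$, $g_a$, $c_a$ and a minimizer in (1). In bounds, $\log k$ is read as $1$ when $k=1$.

Let $f$ be admissible, let $0<x\in D$, and let $x^-$ be the largest element of $D$ below $x$. The *slope* of $f$ at $x$ is $b=(f(x)-f(x^-))/(x-x^-)$. It satisfies
$$b\ge0,\qquad f(y)\le f(x)+b(y-x)\quad\forall y\in D,\qquad bx\le f(x). \tag{3}$$

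Call a routing *reduced* if there are positive lengths on its support for which every subpath of a route is the unique shortest path between its ends within the support.

**Lemma 1.** *Let $v$ be an optimal routing for* (2), *with admissible costs.*

(a) *Suppose that $\lambda\ge0$ satisfies $c_a(y)\le c_a(v_a)+\lambda_a(y-v_a)$ for all $y\in D$ and all links $a$ of the support. Then the routes of $v$ are $\lambda$-shortest within the support.*

(b) *A reduced optimal routing can be obtained from $v$ by $k$ shortest path computations.*

**Proof.** Every routing $w$ within the support satisfies
$$\sum_a c_a(w_a)\le\sum_a c_a(v_a)+\lambda^{\mathrm T}(w-v).$$
So $v$ minimizes $\lambda^{\mathrm T}w$, which is (a). Moreover, every other minimizer is optimal for (2).

For (b), take for $\lambda_a$ the slope of $c_a$ at $v_a$. Number the links and add $\theta2^j$ to the length of the $j$th. For small $\theta>0$ the new lengths are positive, distinct paths have distinct lengths, and the new shortest paths are $\lambda$-shortest. Route each pair on its new shortest path. Lexicographic comparison avoids having to choose $\theta$. □

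For the bilevel problem it is convenient to use link times as variables. A *plan* $(v,\ell)$ is a routing $v$ together with times $\ell_a>S_a(0)$ on its support. It installs the capacities $v_a/S_a^{-1}(\ell_a)$ there and closes all other links. Its investment, cost and equilibrium gap are
$$K(v,\ell)=\sum_{a:\,v_a>0} g_a\big(v_a/S_a^{-1}(\ell_a)\big),\qquad C(v,\ell)=\ell^{\mathrm T}v+K(v,\ell),\qquad G(v,\ell)=\ell^{\mathrm T}v-\min_w\ell^{\mathrm T}w,$$
where $w$ ranges over the routings within the support of $v$. A plan is a design exactly when its gap is zero. The next lemma is Marcotte's extremal flow property [18, Corollary 6].

**Lemma 2.** *For every design there is a plan of zero gap that costs no more.*

**Proof.** Close the links without flow and fix the times on the others. With these times fixed, the cost is a concave function of the flow. The flow is a convex combination of routings on quickest paths, so one of these routings costs no more. Closing the links that it does not use preserves equilibrium. □

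## 3. Structure of optimal flows

In this section $P_1,\dots,P_k$ are paths that are shortest within their union for positive link lengths $\lambda_a$, and $V$ is the set of their nodes. For $Y\subseteq V$, let $\mathrm{out}(Y)$ be the number of couples $(i,a)$ such that $a$ is a link of $P_i$ leaving $Y$. Define $\mathrm{in}(Y)$ similarly. Entries and exits alternate along a path, so
$$|\mathrm{out}(Y)-\mathrm{in}(Y)|\le k. \tag{4}$$

The following proof grows balls in the manner of Leighton and Rao [14], using the random ordering of Calinescu, Karloff and Rabani [4].

**Lemma 3.** *Let $\mu$ assign nonnegative integer weights to $V$, with total $\sigma\ge2$ and no weight above $\sigma/2$. There is a set $Y\subseteq V$ such that*
$$\sigma/8\le\mu(Y)\le7\sigma/8,\qquad \max\{\mathrm{in}(Y),\mathrm{out}(Y)\}\le12k+8k\ln\sigma .$$

**Proof.** Let $\Delta(x,y)$ be the smaller of the distance from $x$ to $y$ in the union and the total length of all its links. Then $\Delta$ is finite, satisfies the triangle inequality, and is positive for $x\ne y$. A subpath of $P_i$ from $x$ to $y$ has length $\Delta(x,y)$. Put $\rho(x,y)=\Delta(x,y)+\Delta(y,x)$.

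*Choice of a scale.* Let $R$ be the least number such that, for some node $o$, the set $\{y:\rho(o,y)\le R\}$ has weight above $\sigma/2$. Then $R>0$. Fix such an $o$ and write $Z_r=\{y:\rho(o,y)\le r\}$.

For any node $x$, consider the sets
$$O(x)=\{y:\Delta(x,y)<R/2\},\qquad I(x)=\{y:\Delta(y,x)<R/2\}.$$
By minimality of $R$, their intersection has weight at most $\sigma/2$. So one of them has weight at most $3\sigma/4$. Reversing all links exchanges $O$ and $I$, and changes neither $\rho$ nor the statement. We may therefore assume that the set
$$M=\{x\in Z_R:\ \mu(x)>0,\ \mu(O(x))\le3\sigma/4\}$$
has weight above $\sigma/4$. Note that $|M|\le\sigma$.

*A region with few exits.* For each $P_i$ that meets $Z_{2R}$, let $P_i'$ be its subpath from its first node $u$ in $Z_{2R}$ to its last node $u'$ in $Z_{2R}$. The length of $P_i'$ is
$$\Delta(u,u')\le\Delta(u,o)+\Delta(o,u')\le4R. \tag{5}$$
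Each link $a=(x,y)$ of $P_i'$ satisfies
$$\rho(o,y)-\rho(o,x)\le\lambda_a+\Delta(y,o)-\Delta(x,o).$$
The right-hand sides are nonnegative, and their sum along $P_i'$ is
$$\Delta(u,u')+\Delta(u',o)-\Delta(u,o)\le\rho(o,u')\le2R.$$
If $r$ is uniform in $[R,2R]$, the expected number of links of $P_i'$ leaving $Z_r$ is therefore at most $2$. The only other link of $P_i$ that can leave $Z_r$ is the one following $u'$. Hence some $Z=Z_r$, with $R\le r\le2R$, has $\mathrm{out}(Z)\le3k$.

*Splitting the region.* Order $M$ uniformly at random as $x_1,x_2,\dots$, and independently choose $t$ uniformly in $(0,R/2)$. Put
$$U_j=\bigcup_{h\le j}\{y:\Delta(x_h,y)\le t\}.$$
Call a link *exposed* if it leaves some $U_j$.

Fix a link $a=(x,y)$ and rank the nodes $q\in M$ by increasing $\Delta(q,x)$, breaking ties arbitrarily. Suppose that $a$ is exposed, and let $q$ be the first node in the random order whose ball contains $x$. Then
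$$\Delta(q,x)\le t<\Delta(q,y)\le\Delta(q,x)+\lambda_a,$$
and $q$ precedes all nodes of smaller rank. For the node of rank $h$, these two independent events have probabilities at most $2\lambda_a/R$ and $1/h$. So $a$ is exposed with probability at most $2(1+\ln\sigma)\lambda_a/R$. By (5), there is an outcome in which the paths $P_i'$ contain at most $8k(1+\ln\sigma)$ exposed links, counted with multiplicity. Fix that outcome.

Let $Y=Z\cap U_j$, where $j$ is the first index for which this set has weight at least $\sigma/8$. Such an index exists because the last of these sets contains $M$. Each step adds weight at most $3\sigma/4$, so $\mu(Y)\le7\sigma/8$.

A link of $P_i$ that leaves $Y$ either leaves $Z$, or has both ends in $Z$ and is exposed. In the second case it lies on $P_i'$. Thus $\mathrm{out}(Y)\le3k+8k(1+\ln\sigma)$, and (4) completes the proof. □

A *segment* of $X\subseteq V$ is a maximal subpath of some $P_i$ with all its nodes in $X$. It may be a single node. Let $\mathrm{seg}(X)$ be the number of segments, summed over $i$. Let $B$ be the least positive integer with
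$$B\ge96k+64k\ln B,$$
so that $B=O(k\log k)$. A *hierarchy* on a set is the family obtained by splitting that set into two nonempty parts, and continuing with the parts until singletons are reached.

**Lemma 4.** *Every $X\subseteq V$ with $|X|\ge2$ and $\mathrm{seg}(X)\le B$ splits into two nonempty parts with at most $B$ segments each. Consequently $V$ has a hierarchy whose members all have at most $B$ segments.*

**Proof.** Let $\sigma=\mathrm{seg}(X)$. If $\sigma\le B-k$, split off any node. The two parts have at most $k$ and $\sigma+k$ segments.

Otherwise $\sigma\ge2k$. Let $\mu(x)\le k$ be the number of segments of $X$ that start at $x$, and take $Y$ from Lemma 3. Both $X\cap Y$ and $X\setminus Y$ have positive weight. A segment of $X\cap Y$ starts either where a segment of $X$ starts, or just after a link entering $Y$. Hence
$$\mathrm{seg}(X\cap Y)\le\mu(Y)+\mathrm{in}(Y)\le7B/8+12k+8k\ln B\le B.$$
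The same argument applies to $X\setminus Y$, with $\mathrm{out}(Y)$ in place of $\mathrm{in}(Y)$. The last statement follows from $\mathrm{seg}(V)=k$. □

## 4. Exact solution of the system-optimal problem

### 4.1. The algorithm

A *request* $(i,x,y)$ asks that $d_i$ units be carried from node $x$ to node $y$. A *state* is a multiset of at most $B$ requests. A *join* replaces two requests $(i,x,y)$ and $(i,y,y')$ by the request $(i,x,y')$. The algorithm keeps a value $W(Q)$ for each state $Q$ and, when this value is finite, one path for each request of $Q$.

**Algorithm**

*Step 1* (Initialization). Set $W(\emptyset)=0$. For each link $a=(x,y)$ and each nonempty $I\subseteq\{1,\dots,k\}$, give the state $\{(i,x,y):i\in I\}$ the value $c_a(d(I))$ and serve its requests by $a$. Among parallel links keep the cheapest. All other values are infinite.

*Step 2* (Composition). Repeat the following $n$ times. Consider all states $Q_1,Q_2,Q$ such that $Q$ results from the multiset sum of $Q_1$ and $Q_2$ by zero or more joins. If the sum $W(Q_1)+W(Q_2)$ from the previous round is below $W(Q)$, make it the new value of $Q$. Obtain the paths of $Q$ by concatenating the stored paths and deleting cycles.

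*Step 3.* Return the paths of $Q^*=\{(i,s_i,t_i):i=1,\dots,k\}$. △

**Proposition 5.** *On any directed network, with arbitrary positive demands and admissible costs, the algorithm returns an optimal solution of* (2) *in $n^{O(k\log k)}$ operations. It evaluates the costs only on $D$, and only adds and compares their values.*

**Proof.** For a state $Q$ of finite value, send the demand of each request along its stored path. The resulting link loads cost at most $W(Q)$. This holds after Step 1, and Step 2 preserves it by subadditivity and monotonicity. So the returned routing costs at most $W(Q^*)$.

It remains to show that $W(Q^*)\le\bar F$. Let $v$ be a reduced optimal routing, which exists by Lemma 1. Its routes $P_i$ satisfy the hypotheses of Section 3.

For a set $E$ of links of the support, let $Q(E)$ contain one request for each maximal subpath of each $P_i$ made of one or more links of $E$. If $E$ is the disjoint union of $E_1$ and $E_2$, then $Q(E)$ results from $Q(E_1)$ and $Q(E_2)$ by joins.

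Take the hierarchy of Lemma 4. For a member $X$, let $E(X)$ be the set of links of the support whose tail lies in $X$. Then $|Q(E(X))|\le\mathrm{seg}(X)\le B$. Split each set $E(\{x\})$ further into single links; each of its subsets gives at most $k$ requests. We obtain a binary decomposition of the support, of depth at most $n$, in which every $Q(E)$ is a state.

By induction on the height $h$ of $E$ in this decomposition, after $h$ rounds we have
$$W(Q(E))\le\sum_{a\in E}c_a(v_a).$$
At the root this reads $W(Q^*)\le\bar F$.

Since $k\le n^2$, there are at most $(n^4+1)^B$ states. A way of joining two states is determined by giving each request a successor or none, so there are at most $(2B+1)^{2B}$ of them. Both numbers are $n^{O(B)}$. □

For explicit rational data, such as fixed charges plus linear routing costs, the algorithm is thus polynomial in the ordinary sense for each fixed $k$.

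### 4.2. The exponent

Without routing costs, an exponent $O(k)$ is possible [10]. We give evidence that routing costs make the logarithm necessary.

A binary constraint problem on a graph $H$ asks for one value per vertex, such that the two values on each edge form an allowed couple. Marx [20] conjectures that for no class of graphs of unbounded treewidth can such problems be solved in time $\phi(H)\cdot(\text{input size})^{o(\mathrm{tw}(H))}$, whatever the function $\phi$. The use of expanders of large girth below follows [6].

**Proposition 6.** *If Marx's conjecture holds, problem* (2) *cannot be solved in time $\phi(k)\,n^{o(k\log k)}$ for any function $\phi$, even with unit demands and costs that are fixed charges or linear.*

**Proof.** There are arbitrarily large connected $6$-regular expanders $H$, with $q$ vertices and girth $\gamma=\Theta(\log q)$ [16]. Their treewidth is $\Omega(q)$. Cut an Euler tour of $H$ into $k=O(q/\log q)$ pieces, each with fewer than $\gamma/2$ edges. By the girth condition, each piece is the unique shortest walk between its ends. Note that $k\log k=O(q)$.

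Given a constraint problem on $H$, build the following links.

- For each vertex $u$ and value $\alpha$, a link from $(u,\alpha)^-$ to $(u,\alpha)^+$ with fixed charge $1$.
- For each edge $uu'$, oriented as in the tour, and each allowed couple $(\alpha,\alpha')$, a link from $(u,\alpha)^+$ to $(u',\alpha')^-$ with cost $q+1$ per unit of flow.
- For the $i$th piece, going from $u$ to $u'$, free links from a new origin $s_i$ to every $(u,\alpha)^-$, and from every $(u',\alpha)^+$ to a new destination $t_i$.

A solution of the constraint problem gives a routing of cost $3q(q+1)+q$. Conversely, a routing of at most this cost makes at most $3q$ traversals of links of the second kind. Every route must then follow its piece of the tour. All $q$ vertices are visited and at most $q$ fixed charges are paid, so each vertex receives exactly one value. These values satisfy all the constraints. The stated running time would therefore contradict the conjecture. □

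## 5. The bilevel problem with two or three pairs

Proposition 5 supplies the step that Marcotte's heuristic H3 lacked in the concave case. We record this first, since it gives an upper bound needed later.

**Corollary 7.** *Under Assumptions* 1 *and* 2, *a design of cost at most $2\bar F$ can be found in $n^{O(k\log k)}$ operations.*

**Proof.** Let $v$ be an optimal routing for (2). On its support, let $\kappa_a$ attain the minimum in (1) at $x=v_a$. Put $\ell_a=S_a(\kappa_a)$, and let $b_a$ be the slope of $x\mapsto g_a(x/\kappa_a)$ at $v_a$.

By (1) and (3), the lengths $\lambda=\ell+b$ satisfy the hypothesis of Lemma 1(a). So the plan $(v,\lambda)$ has zero gap. Raising times does not raise the investment, and $b^{\mathrm T}v\le K(v,\ell)$ by (3). Hence $C(v,\lambda)\le\ell^{\mathrm T}v+2K(v,\ell)\le2\bar F$. □

For linear investment costs and a common destination, the next statement is due to Gairing, Harks and Klimm [13].

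**Proposition 8.** *Under Assumptions* 1 *and* 2, *suppose that $k\le2$, or that all pairs have the same origin, or that all have the same destination. Then $F^*=\bar F$, and an optimal design can be found in $n^{O(k\log k)}$ operations.*

**Proof.** Compute a reduced optimal routing and install its system-optimal capacities. It suffices to show that each pair has only one open path. With a common origin or destination, uniqueness of shortest paths makes the support a tree, and the claim follows.

Let $k=2$, and let $P\ne P_1$ be a path from $s_1$ to $t_1$ in $P_1\cup P_2$. Cut $P$ at the nodes of $P_1$, and consider the first piece that is not a link of $P_1$. Say it goes from $x$ to $y$. Up to $x$ the path $P$ has followed $P_1$. Since $P$ is simple, $y$ lies after $x$ on $P_1$.

The piece consists of consecutive links of $P_2$. So $P_1$ and $P_2$ contain different subpaths from $x$ to $y$, which is impossible in a reduced routing. The argument for the second pair is symmetric. □

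**Proposition 9.** *Fix $p\ge1$ and $0<m\le1$, and consider link functions $S_a(x)=\alpha_a+\beta_ax^p$ and $g_a(z)=l_az^m$ with positive coefficients. There is a constant $r>1$ such that approximating $F^*$ within a factor $r$ is NP-hard, even with three pairs, two origins, two destinations and unit demands.*

**Proof.** It is NP-complete to decide whether a directed graph contains node-disjoint paths from $y_1$ to $w_1$ and from $y_2$ to $w_2$, for four given distinct nodes [12]. We may assume that no link leaves $w_2$ and that each $w_j$ is reachable from $y_j$.

Add a node $s$ and two links $e=(s,y_1)$ and $f=(s,w_2)$. The three pairs are $(s,w_1)$, $(y_2,w_2)$ and $(s,w_2)$, in this order. For parameters $\tau,\theta>0$, set
$$S_e(x)=\theta+x^p,\quad g_e(z)=z^m,\qquad S_f(x)=\tau+\theta x^p,\quad g_f(z)=\theta z^m.$$
On the links of the given graph, set $S_a(x)=\theta(1+x^p)$ and $g_a(z)=\theta z^m$.

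Apart from the term $\theta$, one unit of flow on $e$ with delay $u=z_e^{-p}$ costs $h(u)=u+u^{-m/p}$. This strictly convex function has its minimum $h^*=u^*(m+p)/m$ at a point $u^*>0$. By scaling, two units on $e$ cost at least $2^\nu h^*$, where $\nu=m(p+1)/(m+p)$. We have
$$(2^\nu-1)h^*\ge\nu h^*\ln2=(p+1)u^*\ln2>u^*.$$
So we can fix a rational $\tau$ with $u^*<\tau<(2^\nu-1)h^*$.

Suppose that the disjoint paths exist. Open them and $f$ with unit capacities, and open $e$ with delay $u^*$. Each pair has a single open path, and
$$F^*\le\tau+h^*+3\theta|A|.$$

Suppose that they do not exist. By Lemma 2 it suffices to bound the cost of a plan of zero gap. Let $T_1,T_2,T_3$ be its route times. Route 1 must use $e$. If route 3 also uses $e$, the cost is at least $2^\nu h^*$.

Otherwise route 3 is the link $f$, and $T_3\ge\tau$. Routes 1 and 2 share a node, so pair 3 could follow route 1 to that node and continue along route 2. Equilibrium gives $T_1+T_2\ge T_3\ge\tau$. Also $T_1\ge u$, where $u$ is the delay on $e$. The cost is therefore at least
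$$\tau+\max\{\tau,u\}+u^{-m/p}\ge\tau+h(\tau),$$
because $h$ is increasing beyond $u^*$.

In both cases $F^*\ge\min\{2^\nu h^*,\ \tau+h(\tau)\}$, a constant larger than $\tau+h^*$. Taking $\theta$ to be a small multiple of $1/|A|$ proves the result for any $r>1$ below the ratio of these two constants. □

For $p=m=1$, the choice $\tau=1.7$ gives $r=1.07$. For $m=1$ and $p\to\infty$, the choice $\tau=1/2$ gives values of $r$ tending to $4/3$.

## 6. Approximation schemes for the bilevel problem

The reduction above relies on the difficulty of keeping two routes from meeting. We now show that, for fixed $k$, the bilevel problem can be approximated to any accuracy when this difficulty is removed, either by the shape of the network or by the designer.

### 6.1. Restoring equilibrium

The following lemma adapts a device used to make approximately incentive-compatible contracts exact; see Dütting, Roughgarden and Talgam-Cohen [8].

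**Lemma 10.** *Given a plan $(v,\ell)$ and $\delta>0$, $k$ shortest path computations yield a design within the support of $v$ whose cost is at most*
$$(1+\delta)\,C(v,\ell)+G(v,\ell)/\delta .$$

**Proof.** Put $f_a(x)=g_a(x/S_a^{-1}(\ell_a))$, and let $b_a$ be the slope of $f_a$ at $v_a$. Let $\ell'=\ell+\delta b$, and let $w$ be a routing on $\ell'$-shortest paths within the support of $v$. Then $(w,\ell')$ has zero gap.

The inequality $\ell'^{\mathrm T}w\le\ell'^{\mathrm T}v$, together with (3), gives
$$\ell'^{\mathrm T}w\le\ell^{\mathrm T}v+\delta K(v,\ell),\qquad \delta\, b^{\mathrm T}(w-v)\le\ell^{\mathrm T}(v-w)\le G(v,\ell).$$
Since $\ell'\ge\ell$, a second use of (3) gives
$$K(w,\ell')\le\sum_af_a(w_a)\le K(v,\ell)+b^{\mathrm T}(w-v)\le K(v,\ell)+G(v,\ell)/\delta.$$
Add the bounds on $\ell'^{\mathrm T}w$ and $K(w,\ell')$, and use $K\le C$. □

### 6.2. The schemes

A hierarchy on $N$ has *passage number* at most $\omega$ if, for every member $X$, every path has at most $\omega$ links with exactly one end in $X$. Two classes of networks have such hierarchies.

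- In an acyclic network, the initial segments of a topological order and the singletons give $\omega=2$.
- If the underlying graph has treewidth $t$, one can take $\omega=2t+2$. Use a nice tree decomposition with an empty root bag. For each bag, consider the set of nodes that occur below it but not in it. The nonempty sets of this kind and the singletons form a hierarchy, and every link with exactly one end in such a set has its other end in the bag. For fixed $t$ the decomposition can be found in polynomial time [3].

A *layout* is a network made of copies of the nodes and links of the given network. A copy of link $a=(x,y)$ goes from a copy of $x$ to a copy of $y$. It has its own capacity, has the time function $S_a$, and pays its own investment cost $g_a$. Each node that is an origin or a destination has one designated copy, where its trips start or end.

A layout thus models separate carriageways and grade-separated junctions. Its users remain free to take any open path. By subadditivity, every design on a layout costs at least $\bar F$.

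**Proposition 11.** *Suppose that Assumptions* 1 *and* 2 *hold. Let $k$ be fixed and let $0<\varepsilon\le1$.*

(a) *Let $\omega$ be fixed. Given a hierarchy of passage number at most $\omega$, a design on the given network of cost at most $(1+\varepsilon)F^*$ can be found in time polynomial in $n$ and $1/\varepsilon$.*

(b) *For any network and any integer $L\ge|A|$, one can find, in time polynomial in $n$, $L$ and $1/\varepsilon$, a layout and a design on it whose cost is at most $1+\varepsilon$ times that of every design on every layout with at most $L$ links. In particular its cost is at most $(1+\varepsilon)F^*$. The returned layout may have more than $L$ links.*

**Proof.** We attach rounded distance labels to the nodes and penalize the equilibrium gap, in the spirit of Marcotte and Zhu [19]. This turns the bilevel problem into a concave flow problem. In case (a), put $L=|A|$. Compute $\bar F$ and set
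$$\delta=\varepsilon/3,\qquad U=2\bar F,\qquad \eta=\frac{\delta^2\bar F}{4kL},\qquad J=\lceil U/\eta\rceil=\lceil8kL/\delta^2\rceil .$$

*The labelled network.* Its nodes are the couples $(x,j)$ with $x\in N$ and $j\in\{0,\dots,J\}^k$. The candidate times are the numbers $h\eta/y$, with $h\in\{1,\dots,J\}$ and $0<y\in D$. For each link $a=(x,x')$ and each candidate time $\ell>S_a(0)$, there is a copy of $a$ with time $\ell$ from $(x,j)$ to $(x',j')$ whenever
$$\eta\,(j'_i-j_i-1)\le d_i\ell,\qquad i=1,\dots,k. \tag{6}$$
This copy receives the admissible cost defined by $\hat c(0)=0$ and
$$\hat c(y)=\ell y+g_a\big(y/S_a^{-1}(\ell)\big)+(\ell y+k\eta)/\delta\qquad(y>0).$$
For fixed $k$ the labelled network has polynomial size.

We try all choices of a label $j(x)$ for each origin or destination $x$. There are polynomially many, and each makes the labelled network a layout. For a routing $v$ in this layout, define
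$$\Theta=\eta\sum_i\big(j_i(t_i)-j_i(s_i)\big),\qquad \Psi=\sum_e\hat c_e(v_e)-\Theta/\delta,$$
where $e$ ranges over the labelled links.

*From a routing to a design.* Together with the times of its links, $v$ is a plan. Let $E$ be the set of links of its support. Summing (6) along any path from $s_i$ to $t_i$ in the support shows that $d_i$ times its duration is at least $\eta(j_i(t_i)-j_i(s_i))-\eta|E|$. Hence
$$G(v,\ell)\le\ell^{\mathrm T}v+k\eta|E|-\Theta,\qquad\text{and so}\qquad C(v,\ell)+G(v,\ell)/\delta\le\Psi.$$
Lemma 10 then gives a design of cost at most $(1+\delta)\Psi$ within the support.

*From a design to a routing.* Consider a design on a layout with at most $L$ links; in case (a), take the layout to be the network itself. By Lemma 2 we may assume that the design is a plan $(v,\ell)$ of zero gap. Let $C$ be its cost, and suppose that $C\le U$.

Let $\operatorname{dist}$ denote distance in its support for the times $\ell$. Define labels and rounded times by
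$$j_i(x)=\Big\lfloor\frac{\min\{d_i\operatorname{dist}(s_i,x),\,U\}}{\eta}\Big\rfloor,\qquad \hat\ell_a=\Big\lceil\frac{\ell_av_a}{\eta}\Big\rceil\frac{\eta}{v_a}.$$
Each $\hat\ell_a$ is a candidate time, because $0<\ell_av_a\le U$. Condition (6) follows from the triangle inequality and $\hat\ell_a\ge\ell_a$. So the routes map to walks in the labelled network.

Rounding does not raise the investment, and $\hat\ell^{\mathrm T}v\le\ell^{\mathrm T}v+L\eta$. The routes are shortest and $d_i\operatorname{dist}(s_i,t_i)\le U$, so $\Theta\ge\ell^{\mathrm T}v-k\eta$. Merging links that have the same image and deleting cycles does not increase $\sum\hat c$. We therefore obtain a routing with
$$\Psi\le C+L\eta+\frac{L\eta+kL\eta+k\eta}{\delta}\le C+\frac{4kL\eta}{\delta}=C+\delta\bar F\le(1+\delta)C. \tag{7}$$

*Proof of* (b). For each choice of terminal labels that leaves all pairs connected, minimize $\Psi$ by Proposition 5. Apply Lemma 10 to the best routing found. By (7), the resulting design costs at most $(1+\delta)^2C\le(1+\varepsilon)C$ whenever $C\le U$. Returning the better of this design and that of Corollary 7 covers the case $C>U$.

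*Proof of* (a). Call a routing in the labelled network *coherent* if it uses at most one copy of each node and of each link. Its support is then a copy of a subnetwork of the given network, so Lemma 10 yields a design on the given network. In case (a), the routing constructed for (7) is coherent. It remains to minimize $\sum\hat c$ over coherent routings, for given terminal labels.

A *configuration* on $X\subseteq N$ is a set of couples $(i,e)$, where $e$ is a labelled copy of a link with at least one end in $X$. We require the following at every $x\in X$.

- All the links of the configuration that meet a copy of $x$ meet the same copy. This is the designated copy if $x$ is an origin or a destination.
- At most one copy of each link incident with $x$ occurs.
- For each $i$, the numbers of its links entering and leaving the copy of $x$ are $(0,1)$ if $x=s_i$, are $(1,0)$ if $x=t_i$, and are $(0,0)$ or $(1,1)$ otherwise.

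The cost of a configuration is the sum of $\hat c_e(d(I_e))$ over the links $e$ whose tail is a copy of a node of $X$, where $I_e$ is the set of indices coupled with $e$. Its *signature* consists of the couples whose link has exactly one end over $X$.

Configurations on disjoint sets combine into one on the union exactly when their signatures agree on the links between the two sets. Their costs then add, and the new signature depends only on the old ones.

Process the hierarchy from the singletons upwards, keeping the cheapest configuration found for each signature of at most $k\omega$ couples. A configuration on a singleton has at most $2k$ couples, so all tables have polynomial size. The restriction of a coherent routing to any member has a signature of the permitted size. By induction, the configuration obtained on $N$ costs no more than any coherent routing. It gives each pair a path and possibly some cycles. Deleting the cycles leaves an optimal coherent routing. We conclude as in (b). □

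### 6.3. Arbitrary networks without duplication

Let $\mathcal C$ be any family of link functions $(S,g)$ satisfying Assumptions 1 and 2. Let $\Gamma_k(\mathcal C)$ be the supremum of $F^*/\bar F$ over all instances with $k$ pairs and link functions in $\mathcal C$. Corollary 7 gives $\Gamma_k(\mathcal C)\le2$.

The guarantees in [13] and [18] are obtained by comparison with $\bar F$. No method, whatever its running time, can have a guarantee of that kind below $\Gamma_k(\mathcal C)$. This value can be approached without being known.

**Corollary 12.** *Let $k$ be fixed and let $0<\varepsilon\le1$. On any directed network with link functions in $\mathcal C$, a design of cost at most $(1+\varepsilon)\Gamma_k(\mathcal C)\bar F$ can be found in time polynomial in $n$ and $1/\varepsilon$.*

**Proof.** Compute a reduced optimal routing and keep only its support. This subnetwork has the same system optimum $\bar F$, so its bilevel optimum is at most $\Gamma_k(\mathcal C)\bar F$.

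In the support, a node set with at most $B$ segments has at most $2B$ links with exactly one end in it. Deleting these links leaves at most $k+2B$ weakly connected components, and the set is a union of some of them. All sets with at most $B$ segments can therefore be listed in polynomial time.

By Lemma 4, repeated splitting within this list yields a hierarchy. Its passage number is at most $2B$. Apply Proposition 11(a) to the support, and leave all other links closed. □

## 7. Conclusion

For a fixed number of origin–destination pairs, the extremal flow property does lead to a search algorithm. Optimal routes are shortest for lengths that are not known in advance, and the existence of those lengths is enough to solve the concave relaxation exactly. Equilibrium constraints can then be imposed at an arbitrarily small loss, provided that the network is acyclic or of bounded treewidth, or that links and junctions may be duplicated. Proposition 9 shows that some such proviso is needed from three pairs on, unless P = NP.

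The polynomials involved have high degree, and the algorithms are not proposed for numerical use. For $k\ge3$ we have not determined the constants $\Gamma_k(\mathcal C)$, nor whether a polynomial algorithm can improve on them when it is compared with $F^*$ rather than $\bar F$.

## References

[1] S. Amiri, "Directed $k$ disjoint shortest paths is polynomial for every fixed $k$", arXiv:2611.36595 (2026).

[2] J. Baste, L. De Meyer, U. Giocanti, E. Objois and T. Picavet, "A polynomial bound on the pathwidth of graphs edge-coverable by $k$ shortest paths", arXiv:2510.02901 (2025).

[3] H.L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth", *SIAM Journal on Computing* 25 (1996) 1305–1317.

[4] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem", *SIAM Journal on Computing* 34 (2005) 358–372.

[5] Y. Cao, H. Qi and H. Wang, "Directed $k$-disjoint shortest paths in polynomial time", arXiv:2611.34013 (2026).

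[6] L.-H. Chen, F. Foucaud, L.-J. Hung, R. Klasing, L. Lorieau and P. Rossmanith, "Polynomial pathwidth for graphs vertex-coverable by few shortest paths and algorithms for quasi-shortest path covers", arXiv:2610.30458 (2026).

[7] G.B. Dantzig et al., "Formulating and solving the network design problem by decomposition", *Transportation Research* 13B (1979) 5–18.

[8] P. Dütting, T. Roughgarden and I. Talgam-Cohen, "The complexity of contracts", *SIAM Journal on Computing* 50 (2021) 211–254.

[9] R.E. Erickson, C.L. Monma and A.F. Veinott, "Send-and-split method for minimum-concave-cost network flows", *Mathematics of Operations Research* 12 (1987) 634–664.

[10] J. Feldman and M. Ruhl, "The directed Steiner network problem is tractable for a constant number of terminals", *SIAM Journal on Computing* 36 (2006) 543–561.

[11] A.E. Feldmann and D. Marx, "The complexity landscape of fixed-parameter directed Steiner network problems", arXiv:1707.06808 (2017).

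[12] S. Fortune, J. Hopcroft and J. Wyllie, "The directed subgraph homeomorphism problem", *Theoretical Computer Science* 10 (1980) 111–121.

[13] M. Gairing, T. Harks and M. Klimm, "Complexity and approximation of the continuous network design problem", *SIAM Journal on Optimization* 27 (2017) 1554–1582.

[14] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms", *Journal of the ACM* 46 (1999) 787–832.

[15] W. Lochet, M.S. Ramanujan and S. Saurabh, "Directed disjoint shortest paths via guillotine cuts", arXiv:2611.36548 (2026).

[16] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs", *Combinatorica* 8 (1988) 261–277.

[17] T.L. Magnanti and R.T. Wong, "Network design and transportation planning: Models and algorithms", *Transportation Science* 18 (1984) 1–55.

[18] P. Marcotte, "Network design problem with congestion effects: A case of bilevel programming", *Mathematical Programming* 34 (1986) 142–162.

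[19] P. Marcotte and D.L. Zhu, "Exact and inexact penalty methods for the generalized bilevel programming problem", *Mathematical Programming* 74 (1996) 141–157.

[20] D. Marx, "Can you beat treewidth?", *Theory of Computing* 6 (2010) 85–112.
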